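# Estimating a Polya frequency function$_r$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study maximum likelihood estimation among Polya frequency functions of an arbitrary order $r$. Order two is log-concavity. The estimator exists for every $2\le r\le\infty$ and attains the minimax rate in squared Hellinger distance. That rate is $n^{-(4r-4)/(4r-3)}$ for finite $r$ and $(\log n)/n$ for $r=\infty$. Nothing is assumed about smoothness, support or tails. The result for finite $r$ rests on an inequality showing that total positivity of order $r$ is worth $2r-2$ derivatives, uniformly over the class. For $3\le r<\infty$ the estimator is also smooth near a non-degenerate mode, and locates it faster than the log-concave estimator does.

## 1. Introduction

Pal, Woodroofe and Meyer [14] sought an estimator of a unimodal density that needs no bandwidth and finds the mode by itself. They maximized the likelihood over Polya frequency functions of order two, proved Hellinger consistency, and noticed a spurious corner at the estimated mode. Order two is now well understood; see [7], [1], [6], [13] and the survey [15]. The minimax squared Hellinger risk is of order $n^{-4/5}$, maximum likelihood attains it, and a mode with non-zero curvature is estimated at the rate $n^{-1/5}$. Faster Hellinger rates are known when the log-density is nearly piecewise linear [12].

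This paper treats all the other orders. A density $g$ is a Polya frequency function of order $r$ [hereafter $\mathrm{PFF}_r$] if some version of it satisfies

$$\det[g(x_i-y_j)]_{i,j=1}^k\ge0\qquad(x_1<\dots<x_k,\ \ y_1<\dots<y_k)\tag{1.1}$$

for all finite $k\le r$. Write $\mathcal F_r$ for the class of such densities. These classes decrease with $r$, and each is closed under affine maps and convolution [10]. The normal, logistic, Gumbel, exponential and double exponential densities lie in $\mathcal F_\infty$. Gamma densities of shape at least $r-1$ lie in $\mathcal F_r$. Schoenberg [16] described $\mathcal F_\infty$ explicitly. For the less developed theory of finite orders, see Karlin [10] and Khare [11].

Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2dx$, let $\hat f_n$ be the non-parametric maximum likelihood estimator [NPMLE] in $\mathcal F_r$, and put

$$\epsilon_n^2=\begin{cases}n^{-(4r-4)/(4r-3)},&2\le r<\infty,\\ (\log n)/n,&r=\infty.\end{cases}$$

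Our main result is the following. *For each $2\le r\le\infty$ there are positive constants $c_r,C_r$ such that, for all $n\ge2$,*

$$c_r\epsilon_n^2\le\inf_{\tilde f_n}\sup_{f\in\mathcal F_r}E_fh^2(\tilde f_n,f)\le\sup_{f\in\mathcal F_r}E_fh^2(\hat f_n,f)\le C_r\epsilon_n^2,\tag{1.2}$$

*the infimum being over all estimators.*

The case $r=2$ is due to Kim and Samworth [13], following Doss and Wellner [6]. We know of no earlier determination of the rate for any $r>2$. Order three already gives $n^{-8/9}$, the rate for four derivatives, although every $\mathcal F_r$ contains discontinuous densities. The nearest comparable hierarchy is that of $k$-monotone densities, where the squared Hellinger error is $O_p(n^{-2k/(2k+1)})$ for bounded densities of bounded support [9]. Those densities decrease from a known endpoint, and each order gains only one derivative.

Section 2 shows that the NPMLE exists. Section 3 contains the smoothness inequality. The upper bound in (1.2) is proved in Section 4 for finite $r$ and in Section 5 for $r=\infty$, and the lower bound in Section 6. Section 7 concerns the mode. The order $r$ is taken as given, and computation is not addressed.

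We write $A\lesssim B$ or $A=O(B)$ for $|A|\le CB$, and $A\asymp B$ for two-sided bounds. Constants depend only on $r$ unless otherwise stated.

## 2. The NPMLE

Let $X_1,\dots,X_n$ be independent with density $f\in\mathcal F_r$ and distribution function $F$, and let $F_n$ be their empirical distribution function. Members of $\mathcal F_r$ are log-concave [16], and we always use their upper semicontinuous versions. An NPMLE maximizes

$$\ell_n(g)=\sum_{i=1}^n\log g(X_i)$$

over $\mathcal F_r$. Uniqueness is not needed: $\hat f_n$ denotes any measurable choice of maximizer.

If a log-concave density $g$ has maximum $M$, attained at $\mu$, then Lemma 3 of [14] says that

$$g(x)\le M\exp(1-M|x-\mu|).\tag{2.1}$$

If log-concave densities $g_j$ converge weakly to a density $g$, then $g$ is log-concave and $g_j\to g$ almost everywhere [4, Proposition 2]. By concavity, convergence then holds except possibly at the ends of the support, and $\limsup g_j\le g$ everywhere. If all $g_j\in\mathcal F_r$, then $g\in\mathcal F_r$. Indeed, (1.1) passes to the limit almost everywhere, and hence holds everywhere for the right-continuous version of $g$.

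Let $\mathcal G_r$ consist of those $g\in\mathcal F_r$ with $g(x)\le be^{-|x|/b}$ for all $x$, where $b$ is a large absolute constant.

**Theorem 2.1.** *For $n\ge2$ an NPMLE exists w.p.1. If $f$ has mean 0 and variance 1, then $f\in\mathcal G_r$, and with probability $1-O(1/n)$ every NPMLE lies in $\mathcal G_r$.*

*Proof.* Put $D_n(\mu)=n^{-1}\sum|X_i-\mu|$ and $V_n=n^{-1}\sum X_i^2$. If $g$ is at least as likely as the standard normal density $\varphi\in\mathcal F_r$, then (2.1) gives

$$MD_n(\mu)\le2+\log M+V_n/2.\tag{2.2}$$

For distinct observations, $D_n(\mu)\ge c(1+|\mu|)$ for all $\mu$ and some $c>0$. So $M$, $1/M$ and $|\mu|$ are bounded in terms of $c$ and $V_n$. By (2.1), a maximizing sequence has a common integrable envelope. A subsequence converges weakly, and the preceding remarks show that the limit is an NPMLE.

For a standardized $f$, (2.1) gives $1+\mu^2\le4e/M^2$. Also $M^2\ge1/12$, as for every density of variance one. Thus $f$ has an absolute exponential envelope. By Chebyshev's inequality, with probability $1-O(1/n)$ both $V_n\le2$ and

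$$\inf_\mu D_n(\mu)\ge\frac1n\sum_{i\le n/2}|X_{2i}-X_{2i-1}|\gtrsim1.$$

Since $D_n(\mu)\ge|\mu|-\sqrt{V_n}$, the constant $c$ can be taken absolute on this event. Now use (2.2) and (2.1). □

The set of maximizers is affine equivariant and $h$ is affine invariant. To prove the upper bound in (1.2), it is therefore enough to show, uniformly in $f\in\mathcal G_r$ and for $\epsilon\ge C\epsilon_n$, that

$$P\{\ell_n(g)\ge\ell_n(f)\text{ for some }g\in\mathcal G_r\text{ with }h(g,f)\ge\epsilon\}\lesssim e^{-cn\epsilon^2}.\tag{2.3}$$

Integration then bounds the risk by $O(\epsilon_n^2+1/n)$. Probabilities of this kind may be read as outer probabilities.

## 3. Smoothness

In this section and the next, $r$ is finite, $m=r-1$ and $s=2r-2$. For an interval $I$, let

$$\omega(w,I)=\inf_{\deg P<s}\ \sup_I|w-P|,$$

the infimum being over polynomials. Fix $0<\alpha\le1$; constants may depend on it. We shall show that *$\omega(g^\alpha,I)$ can be large on only a few intervals of any given length.*

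For smooth $g$, define $\tau_0=1$ and $\tau_k=\det[(-1)^jg^{(i+j)}]_{i,j=0}^{k-1}$, so that $\tau_1=g$. Call $g$ *regular* if it is $C^\infty$ and $\tau_1,\dots,\tau_r$ are positive on $\mathbb R$.

**Lemma 1.** *The convolution of a $\mathrm{PFF}_r$ with a normal density is regular. Every regular density is a $\mathrm{PFF}_r$.*

*Proof.* Write the convolution as $\nu*g*\nu$ with $\nu$ normal. By the Cauchy–Binet formula for integrals, its $\tau_k(x-y)$ is the integral of

$$\det[\partial_x^i\nu(x-\xi_l)]\ \det[g(\xi_l-\eta_q)]\ \det[\partial_y^j\nu(\eta_q-y)]$$

over $\xi_1<\dots<\xi_k$ and $\eta_1<\dots<\eta_k$. The outer factors are positive multiples of Vandermonde determinants. The middle factor is non-negative almost everywhere. It is positive, by diagonal dominance, when the $\xi_l$ are far apart and each $\xi_l-\eta_l$ is near a fixed interior point of the support.

For the converse, recall that if the Wronskians of $u_1,\dots,u_k$ are positive on $\mathbb R$ for every $k\le r$, then $\det[u_j(x_i)]_{i,j\le k}>0$ for $x_1<\dots<x_k$ [10, Chapter 2]. Apply this to the functions $\partial_y^jg(\cdot-y)$, $0\le j<r$. The resulting determinants are the Wronskians of the functions $g(x_i-\cdot)$, so a second application gives (1.1). □

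For regular $g$, put $v_k=(\log\tau_k)'$ and $a_k=\tau_{k+1}\tau_{k-1}/\tau_k^2$. Sylvester's determinant identity reads $\tau_k'^2-\tau_k\tau_k''=\tau_{k+1}\tau_{k-1}$. It yields the classical Toda equations

$$v_k'=-a_k,\qquad a_k'=a_k(v_{k+1}-2v_k+v_{k-1})\qquad(1\le k\le m).\tag{3.1}$$

In particular, $\tau_1,\dots,\tau_m$ are log-concave. The difficulty is that they may be arbitrarily small, and may vary on very different scales.

**Lemma 2.** *Let $p$ be a positive, smooth, log-concave function on $\mathbb R$, and let $K\ge1$. There is a set $E$ of measure $O(K)$ with the following property. If $x\notin E$ and $p(x)\le K$, then $|p(y)-p(x)|\le|y-x|$ for $|y-x|\le1$. If also $0<t\le p(x)/(4K)$, then on $I=[x-t,x+t]$,*

$$\frac12\le\frac p{p(x)}\le\frac32,\qquad|(\log p)'|\le\frac{6K}{p(x)},\qquad\int_I|(\log p)''|\le\frac{2tK^2}{p(x)^2}.\tag{3.2}$$

*Proof.* Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, for which $\{\mathcal Mu>\lambda\}$ has measure at most $2\|u\|_1/\lambda$. The function $q=\min(p,K+2)$ has total variation at most $2(K+2)$. For $l\ge0$, let $w_l$ be $(\log p)'$ truncated at $\pm12\cdot2^l$. It is monotone, with variation at most $24\cdot2^l$. Hence

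$$E=\{\mathcal Mq'>1\}\cup\bigcup_{l\ge0}\{\mathcal Mw_l'>4^l\}$$

has measure $O(K)$.

For $x$ as stated, $|q(y)-q(x)|\le|y-x|$, so $q(y)=p(y)$ for $|y-x|\le1$. This proves the first assertion. It also gives the first bound in (3.2) within distance $p(x)/(2K)$ of $x$. Concavity then gives the second bound within half that distance. Finally, choose $l$ with $K2^{-l-1}<p(x)\le K2^{-l}$. Then $(\log p)'=w_l$ on $I$, so the integral is at most $2t4^l$. □

**Lemma 3.** *If $g$ is regular and $g\le1$, there is a set $E$ of measure $O(1)$ such that $\omega(g^\alpha,[x-t,x+t])\lesssim t^s$ for all $x\notin E$ and $t>0$.*

*Proof.* For $1\le k\le m$, set

$$\delta=\frac{\alpha6^{-m}}s,\quad\gamma_k=\alpha6^{1-k},\quad\theta_k=3^{k-m-1},\quad p_k=\tau_k^\delta,\quad W_k=g^\alpha a_1\cdots a_{k-1}.$$

Note that $\gamma_k\ge6s\delta$ and $\alpha\theta_k\ge s\delta$.

*The exceptional set.* We show by induction on $k\le m$ that, outside a set of measure $O(1)$,

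$$\tau_k\lesssim\tau_{k-1}\lesssim1,\qquad W_k\lesssim\tau_k^{\gamma_k}.\tag{3.3}$$

This is clear for $k=1$. Given it for $k$, apply Lemma 2 to $p_k$, with $K$ the bound supplied by (3.3), and discard the resulting set. Letting $t\to0$ in (3.2) gives $a_k\lesssim p_k^{-2}$ at the remaining points. If $k<m$, then $W_{k+1}=W_ka_k$ satisfies both

$$W_{k+1}\lesssim\tau_k^{\gamma_k/2}\qquad\text{and}\qquad W_{k+1}\lesssim\tau_{k+1}/\tau_k^2.$$

The first bound gives $\tau_{k+1}/\tau_k=ga_1\cdots a_k\le W_{k+1}\lesssim1$. Use the first bound when $\tau_k\le\tau_{k+1}^{1/3}$, and the second otherwise, to get $W_{k+1}\lesssim\tau_{k+1}^{\gamma_k/6}$. This completes the induction.

Let $E$ be the union of the $m$ discarded sets, and fix $x\notin E$. The conclusions of Lemma 2 hold at $x$ for each $p_k$. Moreover, at $x$,

$$p_m\lesssim\dots\lesssim p_1\lesssim1,\qquad a_k\lesssim p_k^{-2},\qquad W_k\lesssim p_k^s.\tag{3.4}$$

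*The choice of an order.* Let $I=[x-t,x+t]$. Since $\omega\le1$, we may suppose that $t$ is less than a small constant. Let $k\in\{0,\dots,m\}$ be the largest index such that $p_i(x)\ge t^{\theta_i}$ for all $1\le i\le k$. If $k<m$, Lemma 2 gives

$$p_{k+1}\le2t^{\theta_{k+1}}\quad\text{on }I.\tag{3.5}$$

For $k=0$ this implies $g^\alpha\lesssim t^s$ on $I$, which suffices.

Suppose that $k\ge1$. For $i\le k$ we have $p_i(x)\ge t^{1/3}$, so (3.2) applies to $p_i$ on $I$. Consequently, throughout $I$,

$$\tau_i\asymp\tau_i(x),\quad|v_i|\lesssim p_i(x)^{-1},\quad W_i\lesssim p_i(x)^s\quad(i\le k),\qquad a_i\lesssim p_i(x)^{-2}\quad(i<k).\tag{3.6}$$

*The expansion.* Consider polynomials in the symbols $v_1,\dots,v_k,a_1,\dots,a_{k-1}$, giving each $v_i$ weight one and each $a_i$ weight two. Let $D$ be the derivation prescribed by (3.1), except that $Dv_k=0$. Define

$$Q_0=1,\qquad Q_{j+1}=\alpha v_1Q_j+DQ_j,\qquad R_j=\partial Q_j/\partial v_k.$$

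Evaluating the symbols at the actual functions, we have

$$(g^\alpha Q_j)'=g^\alpha Q_{j+1}-a_kg^\alpha R_j.\tag{3.7}$$

Call a monomial *admissible* if it is divisible by $a_1\cdots a_{i-1}$ whenever it contains $v_i$ or $a_i$. Admissibility is preserved by $D$, by $\partial/\partial v_k$ and by multiplication by $v_1$. So all monomials of $Q_j$ and $R_j$ are admissible, and those of $Q_j$ have weight $j$.

If an admissible monomial has weight at most $s$ and largest index $i$, then by (3.4) and (3.6) its product with $g^\alpha$ is $O(W_ip_i(x)^{-s})=O(1)$ on $I$. Thus $g^\alpha Q_j$ and $g^\alpha R_j$ are $O(1)$ on $I$ for $j\le s$.

For $y\in I$, put $T(u)=\sum_{j<s}(g^\alpha Q_j)(u)(y-u)^j/j!$. Then $T(y)=g^\alpha(y)$, while $T(x)$ is a polynomial in $y$ of degree less than $s$. By (3.7),

$$T'(u)=(g^\alpha Q_s)(u)\frac{(y-u)^{s-1}}{(s-1)!}-a_k(u)\sum_{j<s}(g^\alpha R_j)(u)\frac{(y-u)^j}{j!}.$$

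It remains to show that $\int_I|T'|\lesssim t^s$. This is clear for the first term. If $k<m$, then (3.5) and (3.6) give

$$a_k\lesssim t^{(\theta_{k+1}-2\theta_k)/\delta}=t^{\theta_k/\delta}\le t^s\quad\text{on }I,$$

which handles the second term.

If $k=m$, note that an admissible monomial containing $v_m$ has weight at least $2m-1=s-1$. So $R_j=0$ for $j<s-1$, and $g^\alpha R_{s-1}$ is a constant multiple of $W_m$. By (3.2) and (3.6), the second term contributes at most a constant times

$$t^{s-1}p_m(x)^s\int_Ia_m\lesssim t^sp_m(x)^{s-2}\lesssim t^s.\qquad\square$$

**Theorem 3.1.** *Let $g\le1$ be a positive multiple of a $\mathrm{PFF}_r$, and let $\eta>0$. In any family of disjoint intervals of a common length, at most $C\eta^{-1/s}$ satisfy $\omega(g^\alpha,I)>\eta$. Here $C$ depends only on $r$ and $\alpha$.*

*Proof.* First suppose that $g$ is regular, and let $C_1$ be the constant in the bound for $\omega$ in Lemma 3. After a dilation of the line, the common length $t$ satisfies $C_1t^s=\eta$. Every interval with $\omega>\eta$ then lies inside $E$, so there are $O(1/t)$ of them.

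In general, convolve $g$ with centered normal densities whose variances tend to zero. The convolutions are regular and at most one, and they converge to $g$ except at two points at most. The functional $\omega(\cdot,I)$ is lower semicontinuous under bounded pointwise convergence on $I$, because bounded sets of polynomials of degree less than $s$ are relatively compact. So the count increases by at most two. This is absorbed in $C$, since the count is zero for $\eta\ge1$. □

## 4. Finite order

The bracketing entropy $H(\epsilon)$ of a class is the logarithm of the least number of brackets of width $\epsilon$ that cover it. The next lemma uses the adaptive partition method of Birman and Solomjak [2].

**Lemma 4.** *Consider the functions $w:[0,1)\to[0,1]$ such that, for every $j\ge0$ and $\eta>0$, at most $A\eta^{-1/s}$ dyadic intervals of length $2^{-j}$ have $\omega(w,I)>\eta$. Their $L^2$ bracketing entropy is at most $C(A,s)\epsilon^{-1/s}$.*

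*Proof.* We may take $\epsilon=N^{-s}$ with $N=2^J$. Put $\eta_j=\epsilon2^{(j-J)/4}$. Given $w$, grow a dyadic tree from $[0,1)$, splitting a node $I$ of level $j$ if $j<J$ or $\omega(w,I)>\eta_j$. The tree is finite. Its number of nodes at level $j$ is $n_j=2^j$ for $j\le J$, and $n_j\lesssim N2^{-(j-J)/(4s)}$ for $j>J$.

Label each node by the least integer $k_I\ge0$ with $\omega(w,I)\le2^{k_I}\epsilon$. The $i$th largest value of $\omega$ on a level is at most $(A/i)^s=(AN/i)^s\epsilon$. Hence

$$\sum_I(1+k_I)\lesssim\sum_j\sum_{i\le n_j}\sqrt{N/i}\lesssim\sum_j\sqrt{Nn_j}\lesssim N.\tag{4.1}$$

So only $e^{O(N)}$ labelled trees occur.

For each dyadic $I$, fix a maximal $\epsilon$-separated set of polynomials of degree less than $s$, in the supremum norm on $I$. At each node choose $P_I$ from this set with $\sup_I|w-P_I|\le\omega(w,I)+\epsilon$. There are $O(\epsilon^{-s})$ possibilities at the root. On a child $I'$ of $I$ we have $|P_{I'}-P_I|\le4\cdot2^{k_I}\epsilon$, which leaves $O(2^{sk_I})$ possibilities for $P_{I'}$. By (4.1), there are $e^{O(N)}$ possibilities in all.

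On a leaf of level $j$, use the bracket $P_I\pm2\eta_j$. The total squared width is at most $16\sum_{j\ge J}n_j2^{-j}\eta_j^2\lesssim\epsilon^2$. □

**Theorem 4.1.** *For $2\le r<\infty$, the Hellinger bracketing entropy of $\mathcal G_r$ is $O(\epsilon^{-1/(2r-2)})$, and the upper bound in (1.2) holds.*

*Proof.* For $g\in\mathcal G_r$, let $w=(g/b)^{1/4}$. Theorem 3.1 and Lemma 4 apply to $w$ on each interval $[l,l+1)$, where $0\le w\lesssim e^{-|l|/(4b)}$. Use brackets of width $\rho_l=\epsilon e^{|l|/(8b)}$ there, truncated to this range. One bracket suffices when $\rho_l\ge1$. The total entropy is $O(\sum\rho_l^{-1/s})=O(\epsilon^{-1/s})$. Squaring gives brackets for $\sqrt g$ of squared width $O(\sum e^{-|l|/(2b)}\rho_l^2)=O(\epsilon^2)$.

Theorem 1 of Wong and Shen [19] bounds the probability in (2.3) by $4e^{-c_1n\epsilon^2}$ whenever

$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H^{1/2}(u/c_2)\,du\le c_3\sqrt n\,\epsilon^2,$$

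where the $c_i$ are absolute constants. With $H(u)\lesssim u^{-1/s}$, this holds for $\epsilon\ge Cn^{-s/(2s+1)}=C\epsilon_n$. □

## 5. Infinite order

To obtain a single logarithm when $r=\infty$, we show that *a Hellinger ball of radius $\epsilon$ in $\mathcal G_\infty$ can be covered as though its dimension were $O(\log(1/\epsilon))$.*

For a log-concave density $g$ with distribution function $G$, let $q_g=\min(G,1-G)$. The function $g\circ G^{-1}$ has derivative $(\log g)'\circ G^{-1}$, so it is concave on $(0,1)$; compare [3]. This has the following consequences in the interior of the support, with one-sided derivatives where necessary:

$$\begin{gathered}|(\log g)'|\le g/q_g,\qquad g\ge q_g\sup g,\\ \tfrac12\le g(y)/g(x)\le\tfrac32\quad\text{if }|G(y)-G(x)|\le q_g(x)/2,\\ g(y)\le2g(x)\quad\text{if $x$ lies between the median and $y$.}\end{gathered}\tag{5.1}$$

**Lemma 5.** *Let $g_1,g_2$ be log-concave densities. If $\eta=[4h^2(g_1,g_2)/q_{g_1}(x)]^{1/3}\le1/9$, then $|\log[g_2(x)/g_1(x)]|\lesssim\eta$.*

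*Proof.* We may suppose that $\eta>0$. Put $\lambda=q_{g_1}(x)/g_1(x)$. By (5.1), $g_1\ge g_1(x)/2$ and $|(\log g_1)'|\le3/\lambda$ on $[x-\lambda/3,x+\lambda/3]$. Each subinterval of length $\eta\lambda$ contains a point where $|\sqrt{g_2/g_1}-1|\le\eta$, since otherwise $h^2\ge\eta^3q_{g_1}(x)/2=2h^2$.

Take such points in $[x-3\eta\lambda,x-2\eta\lambda]$, $[x-\eta\lambda,x]$ and $[x,x+\eta\lambda]$. At each of them, $\log g_2=\log g_1(x)+O(\eta)$. By concavity, the first two bound $\log g_2(x)$ from above and the last two bound it from below. □

Now fix $f\in\mathcal G_\infty$ and $0<\epsilon\le\epsilon_0$, and put

$$L=\log(1/\epsilon),\qquad\mathcal B=\{g\in\mathcal G_\infty:h(g,f)\le\epsilon\},\qquad B=\{q_f\ge A\epsilon^2\}=[x_-,x_+].$$

Here $A$ is a large absolute constant, and $\epsilon_0$ is a small one chosen afterwards. For $g\in\mathcal B$, Lemma 5 gives $|\log(g/f)|\le1$ wherever $q_f\ge A\epsilon^2/2$. Hence $q_g\ge A\epsilon^2/(2e)$ on $B$, and Lemma 5 applies there to any two members of $\mathcal B$. Thus

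$$g\asymp f\quad\text{and}\quad|\log(g_1/g_2)|\lesssim[h(g_1,g_2)/\epsilon]^{2/3}\quad\text{on }B\qquad(g,g_1,g_2\in\mathcal B).\tag{5.2}$$

By the envelope and (5.1), $B$ has length $O(L)$, and on it $\epsilon^2\lesssim g\lesssim1$ and $|(\log g)'|\lesssim\epsilon^{-2}$. The triangle inequality gives $\int_{B^c}g\lesssim\epsilon^2$. In particular, $B$ contains the median of $g$.

**Lemma 6.** *For each $\eta>0$, the restrictions to $B^c$ of the members of $\mathcal B$ are covered by $C(\eta)$ brackets of $L^1$ width $\eta\epsilon^2$.*

*Proof.* Put $\lambda=\epsilon^2/f(x_+)$. By (5.1) and (5.2), the maximum of $g$ on $[x_+,\infty)$ is comparable to $f(x_+)$. It is attained within $O(\lambda)$ of $x_+$, because this tail has mass $O(\epsilon^2)$. Applying (2.1) to the normalized tail gives $g(x_++\lambda y)/f(x_+)\le Ce^{-cy}$ for $y\ge0$.

The unimodal functions under this fixed envelope are covered by finitely many $L^1$ brackets of any given width: use step functions on a fine finite grid, and the envelope beyond it. The left tail is treated in the same way. □

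By Schoenberg's theorem [16], $g\in\mathcal F_\infty$ if and only if it is the density of $\mu+\sigma Z+\sum_j\delta_j(Y_j-1)$. Here $Z$ is standard normal, the $Y_j$ are standard exponential, all are independent, and the $\delta_j$ are real with $0<\sigma^2+\sum\delta_j^2<\infty$. So

$$\Phi(z):=\int e^{zx}g(x)\,dx=e^{\mu z+\sigma^2z^2/2}\prod_j\frac{e^{-\delta_jz}}{1-\delta_jz}.\tag{5.3}$$

The integral converges absolutely exactly when $\delta_j\operatorname{Re}z<1$ for all $j$. For $g\in\mathcal G_\infty$ we have $|\mu|\lesssim1$ and $\sigma^2+\sum\delta_j^2\asymp1$. Put $S(y)=\sigma^2y^2+\sum\log(1+\delta_j^2y^2)$.

**Lemma 7.** *There is an absolute $c_0>0$ such that, if $\delta_j\theta\le1$ for all $j$ and $z=\theta/2+it$, then $|\Phi(z)|\le\Phi(3\theta/4)^{2/3}e^{-c_0S(|z|)}$.*

*Proof.* Compute $\frac23\log\Phi(3\theta/4)-\log|\Phi(z)|$ factor by factor. The first factor in (5.3) contributes at least $\sigma^2|z|^2/4$. Write $\delta_jz=u+iv$, so that $u\le1/2$. The $j$th factor of the product contributes

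$$\Big[\log(1-u)-\tfrac23\log(1-\tfrac32u)\Big]+\tfrac12\log\Big[1+\frac{v^2}{(1-u)^2}\Big].$$

The first bracket vanishes at zero and has derivative $u/[(1-u)(2-3u)]$, so it is at least $c\log(1+u^2)$. Finally, $1+u^2+v^2\le(1+u^2)[1+v^2/(1-u)^2]^2$. □

**Lemma 8.** *$\mathcal B$ is a union of $e^{O(L)}$ sets of Hellinger diameter at most $\epsilon/2$.*

*Proof.* We divide $\mathcal B$ into cells, each of which lies close to an affine space of dimension $O(L)$.

*Parameters.* For $g\in\mathcal B$, let $R\ge1$ be the least power of two with $c_0S(R)\ge4L$. Since $S(y)\ge\log(1+cy^2)$ and $S(2y)\le4S(y)$, we have $R\le e^{O(L)}$ and $S(R)\lesssim L$.

Call $\delta_j$ large if $|\delta_j|\ge1/(4R)$. Group the large ones into blocks $1\le\delta_j/d<3/2$, where $d=\pm(3/2)^l/(4R)$ and $0\le l\lesssim L$. A member of block $l$ contributes at least $c(l+1)$ to $S(R)$. So there are $O(L)$ large $\delta_j$, and only $O(\sqrt L)$ non-empty blocks.

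Write $\Phi=e^\psi/P$, where $P(z)=\prod_{\text{large}}(1-\delta_jz)$ and $\psi(z)=\sum_{k\ge1}\beta_k(z/R)^k$ for $|z|<4R$. From (5.3) and $S(R)\lesssim L$,

$$|\beta_1|\le e^{O(L)},\qquad|\beta_k|\lesssim L4^{-k}\quad(k\ge2).$$

If $\operatorname{Re}(\delta_jz)\le1/2$ for all $j$, then a block with base $d$ and $N\ge1$ members contributes to $P(z)$ the factor

$$(1-dz)^N\exp\Big[-\sum_{k\ge1}\frac{\pi_k}k\Big(\frac{dz}{1-dz}\Big)^k\Big],\qquad\pi_k=\sum_{\text{block}}(\delta_j/d-1)^k.$$

Here $|dz/(1-dz)|\le1$ and $0\le\pi_k\le N2^{-k}$.

*Cells.* Sort the members of $\mathcal B$ according to the following data:

1. $R$, the non-empty blocks and their sizes.
2. The numbers $\beta_k$, and the numbers $\pi_k$ of each non-empty block, for $k\le5\log L$, to within $L^{-3}$.
3. The outward derivatives of $\log g$ at $x_-$ and $x_+$, to within $1/L$.
4. A bracket from Lemma 6, with $\eta=1/8$.

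There are $e^{O(L)}$ possibilities for $R$, the set of non-empty blocks, $\beta_1$ and items 3 and 4. The remaining data are $O(\sqrt L\log L)$ numbers, each with $L^{O(1)}$ possible values. So there are $e^{O(L)}$ cells.

Fix a member $g_*$ of a cell, marking its associated quantities with a star, and let $g$ be any other member. The geometric bounds on the series give $|\psi-\psi_*|\lesssim L^{-2}$ for $|z|\le2R$. They also give $|P/P_*-1|\lesssim L^{-2}$ on the set

$$\Omega=\{z:|z|\le R,\ \operatorname{Re}(\delta_jz)\le1/2\text{ for all parameters $\delta_j$ of $g$ and of $g_*$}\}.$$

Thus $\Phi_*/\Phi=1+O(L^{-2})$ on $\Omega$.

Let $T$ be the Taylor polynomial of $e^{\psi_*-\psi}$ of degree $\lceil3L\rceil$. By Cauchy's estimates, its error is $O(\epsilon^2)$ for $|z|\le R$. The real polynomial $Q=P_*-TP$ has degree $O(L)$, and $Q/P_*=1-\Phi_*/\Phi+O(\epsilon^2)$ on $\Omega$. Since $\Phi_*(1-\Phi_*/\Phi)=(\Phi-\Phi_*)\Phi_*/\Phi$, we obtain

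$$|\Phi-\Phi_*-\Phi_*Q/P_*|\lesssim L^{-2}|\Phi-\Phi_*|+\epsilon^2|\Phi_*|\quad\text{on }\Omega.\tag{5.4}$$

*Weights.* Divide $B$ into $O(L)$ intervals $J$, on each of which $g_*$ is monotone and varies by at most a factor of two. Let $x_J$ be the end of $J$ where $g_*$ is larger. Take the derivative of $-\log g_*$ at $x_J$ from within $J$, move it towards zero by $1/L$ (stopping at zero), and call the result $\theta$. We claim that $w(x)=e^{\theta(x-x_J)}/g_*(x_J)$ satisfies

$$wf\gtrsim1\ \text{ on }J,\qquad wg\lesssim1\ \text{ on }\mathbb R\text{ for every $g$ in the cell}.\tag{5.5}$$

The first bound holds because $\theta(x-x_J)\ge0$ on $J$. On $B$, the second follows from the tangent inequality for $\log g_*$, the bound $O(L)$ on the length of $B$, and (5.2). Beyond $x_+$ it follows from (5.1) if $\theta\le0$. If $\theta>0$, item 3 shows that $\theta$ is at most the right derivative of $-\log g$ at $x_+$, so $wg$ is non-increasing beyond $x_+$. The left side is symmetric.

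By (5.5) and the envelope, $\int gw^\gamma\le C(\gamma)$ for each $0<\gamma<1$. Hence $\delta_j\theta\le1$ for all $j$. The Fourier transform of $g\sqrt w$ is $\sqrt{w(0)}\,\Phi(z)$ with $z=\theta/2+it$. It is $O(1/|t|)$, because $g\sqrt w$ is bounded and unimodal. By Lemma 7 and the case $\gamma=3/4$, it is also $O(\epsilon^4)$ when $|z|>R$. The integral of its squared modulus over $|z|>R$ is therefore $O(\epsilon^4)$. The same is true for $g_*$.

*Linear approximation.* Define a real function $H_Q$ on $B$ by setting, on each $J$,

$$H_Q(x)=\frac1{2\pi}\int_{|z|\le R}e^{-zx}\,\frac{\Phi_*(z)Q(z)}{P_*(z)}\,dt,\qquad z=\theta/2+it.$$

The linear map $Q\mapsto H_Q$ does not depend on $g$. Plancherel's theorem and (5.4) give

$$\int_J(g-g_*-H_Q)^2w\lesssim L^{-4}\int_{\mathbb R}(g-g_*)^2w+\epsilon^4\lesssim L^{-4}\epsilon^2.$$

The last step uses $(g-g_*)^2w\lesssim(\sqrt g-\sqrt{g_*})^2$, which follows from (5.5).

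Put $\|u\|^2=\int_Bu^2/f$ and sum over $J$. Every difference $g-g_*$ lies within $O(\epsilon L^{-3/2})$ of one linear space of dimension $O(L)$. It also has norm $O(\epsilon)$, by (5.2). A volume comparison now divides the cell into $e^{O(L)}$ parts of $\|\cdot\|$-diameter at most $c\epsilon$, for any fixed $c>0$, provided $\epsilon_0$ is small. Within one part, $h^2(g_1,g_2)\le C\|g_1-g_2\|^2+\epsilon^2/8$. This is at most $\epsilon^2/4$ for a suitable $c$. □

**Theorem 5.1.** *The upper bound in (1.2) holds for $r=\infty$.*

*Proof.* We verify (2.3). Following [18], put $m_g=\log[(f+g)/(2f)]$, and write $\nu_n(u)=\int u\,d(F_n-F)$. If $\ell_n(g)\ge\ell_n(f)$, then $\int m_g\,dF_n\ge0$ by concavity. On the other hand,

$$\int m_g\,dF\le-h^2\Big(f,\frac{f+g}2\Big)\le-\frac{h^2(f,g)}{16}.$$

So if also $\epsilon/2\le h(f,g)\le\epsilon$, then $\nu_n(m_g)\ge\epsilon^2/64$. We show that

$$P\Big\{\sup_{g\in\mathcal B}\nu_n(m_g)\ge\epsilon^2/64\Big\}\lesssim e^{-cn\epsilon^2}\qquad(\epsilon\le\epsilon_0,\ n\epsilon^2\ge CL).\tag{5.6}$$

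On $B^c$, use Lemma 6 with $\eta=1/256$. If $U$ is the upper bracket of $g$, then $f(m_U-m_g)\le U-g$, so

$$\nu_n(m_g1_{B^c})\le\nu_n(m_U1_{B^c})+\epsilon^2/256.$$

Also $\int_{B^c}e^{|m_U|}dF\lesssim\epsilon^2$. By Bernstein's inequality, all of the boundedly many $\nu_n(m_U1_{B^c})$ are at most $\epsilon^2/256$, except with probability $O(e^{-cn\epsilon^2})$.

On $B$, we use chaining. Iterating Lemma 8 gives, for each $k\ge1$, a $2^{-k}\epsilon$-net in $\mathcal B$ with $e^{O(k^2L)}$ elements. Let $g_k$ approximate $g$ in this net, with $g_0=f$. By (5.2), $m_g1_B$ is the uniformly convergent sum of the links $(m_{g_k}-m_{g_{k-1}})1_B$. The $k$th link is $O(2^{-2k/3})$ uniformly, and has second moment $O(4^{-k}\epsilon^2)$.

Choose thresholds $c'2^{-k/3}\epsilon^2$ with sum $\epsilon^2/256$. By Bernstein's inequality, the probability that $\nu_n$ of some link exceeds its threshold is at most

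$$\sum_{k\ge1}\exp\big(Ck^2L-c2^{k/3}n\epsilon^2\big).$$

This proves (5.6) when $n\epsilon^2/L$ exceeds a large constant, as it does for $\epsilon\ge C\epsilon_n$. Now sum (5.6) over dyadic shells. The remaining range $h(f,g)\ge\epsilon_0/2$ is covered by (2.3) for $r=2$, since $\mathcal G_\infty\subset\mathcal G_2$. □

## 6. Lower bounds

**Theorem 6.1.** *The lower bound in (1.2) holds for $2\le r\le\infty$.*

*Proof.* The minimax risk is non-increasing in $n$, so we may take $n$ large.

Suppose first that $r<\infty$. Fix a non-zero smooth function $u$, supported in $(0,1)$, with integral zero. For $\xi\in\{0,1\}^N$, let

$$g_\xi(x)=\varphi(x)+\eta N^{-s}\sum_{i=0}^{N-1}\xi_iu(Nx-i).$$

The density $\varphi$ is regular, and $\tau_1,\dots,\tau_r$ involve derivatives of order at most $s=2r-2$. The perturbation is supported in $[0,1]$ and has $C^s$ norm $O(\eta)$. For a small fixed $\eta$, every $g_\xi$ is therefore regular, and lies in $\mathcal F_r$ by Lemma 1.

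Each coordinate in which $\xi$ and $\xi'$ differ contributes $\asymp N^{-2s-1}$ to $h^2(g_\xi,g_{\xi'})$. With $N=\lceil Cn^{1/(2s+1)}\rceil$, Assouad's lemma [17, Chapter 2] bounds the risk below by $cN^{-2s}$, as required.

Now let $r=\infty$ and $K=\lceil c_1\log n\rceil$. For $\theta\in\mathbb R^K$ with $|\theta|\le1/10$, let $g_\theta\in\mathcal F_\infty$ be the density of $\sum_{j\le K}Y_j/[j(1+\theta_j)]$. With $X=\sum_{j\le K}Y_j/j$,

$$\frac{g_\theta}{g_0}(X)=E\Big[\prod_j(1+\theta_j)e^{-\theta_jY_j}\,\Big|\,X\Big].$$

The first and second partial derivatives in $\theta$ of this product are bounded by $C^K\prod e^{Y_j/5}$, whose $L^4$ norm is $e^{O(K)}$. Put $Z_\theta=E[\sum\theta_j(1-Y_j)\mid X]$, which is linear in $\theta$. Taylor's formula gives

$$g_\theta/g_0=1+Z_\theta+O(C^K|\theta|^2),\qquad\sqrt{g_\theta/g_0}=1+Z_\theta/2+O(C^K|\theta|^2),\tag{6.1}$$

in $L^4(g_0)$ and $L^2(g_0)$ respectively.

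We need a lower bound for $\|Z_\theta\|_2$. Differentiating the Laplace transform in $\theta$ gives, for $t>0$,

$$E[Z_\theta e^{-tX}]=\frac{t\,K!\,P(t)}{\prod_j(j+t)^2},\qquad P(t)=\sum_j\theta_j\prod_{i\ne j}(i+t).$$

Here $|P(-j)|=|\theta_j|(j-1)!(K-j)!\ge|\theta_j|2^{-K}(K-1)!$. Since $\deg P<K$, Chebyshev's bound on the growth of polynomials gives $|P(-j)|\le C^K\max_{[K,2K]}|P|$. On $[K,2K]$ the denominator above is at most $(3K)^{2K}$. It follows that $\|Z_\theta\|_2\ge C^{-K}|\theta|$.

Let $\epsilon^2=K/(100n)$. The $K$-dimensional ball $\|Z_\theta\|_2\le\epsilon$ contains $2^K$ points at mutual distances at least $\epsilon/2$. If $c_1$ is small, then on this ball $|\theta|=o(1)$ and the remainders in (6.1) are $o(\epsilon)$. The corresponding densities are $\epsilon/5$-separated in Hellinger distance. Their Kullback–Leibler divergences from $g_0$ are at most $\|g_\theta/g_0-1\|_2^2\le2\epsilon^2$. Fano's lemma [17, Chapter 2] bounds the risk below by $c\epsilon^2\asymp(\log n)/n$. □

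Theorems 4.1, 5.1 and 6.1 together prove (1.2).

## 7. The mode

We finish by showing that *the corner seen in [14] disappears at order three.* Let $3\le r<\infty$. Suppose that $f\in\mathcal F_r$ is $C^s$ near its mode $\mu$, and that its determinants $\tau_1,\dots,\tau_{r-1}$ are positive at $\mu$. Every regular density qualifies. Since $\tau_2=f'^2-ff''$, we have $f''(\mu)<0$. Constants may now depend on $f$.

**Lemma 9.** *There is a neighborhood $J$ of $\mu$ such that every $g\in\mathcal F_r$ with $h(g,f)$ sufficiently small is $C^{s-2}$ on $J$, and*

$$\sup_J|g^{(j)}-f^{(j)}|\lesssim h(g,f)^{2(s-j)/(2s+1)}\qquad(0\le j\le s-2).$$

*Proof.* Let $U$ be an open interval about $\mu$ on which the hypotheses hold, and let regular densities $g$ tend to $f$ in Hellinger distance. We claim that $\tau_k(g)\to\tau_k(f)$ locally uniformly on $U$ for $k\le m$.

If log-concave functions converge vaguely on $U$ to a positive continuous function, they converge locally uniformly. Indeed, convergence of integrals supplies a point of close agreement in each short interval, and the three-point argument of Lemma 5 applies. This proves the claim for $k=1$. Suppose that it holds up to $k<m$. Then the positive measures $a_k\,dx=-(\log\tau_k)''dx$ converge in distribution sense, hence vaguely. So does $\tau_{k+1}=a_k\tau_k^2/\tau_{k-1}$, which is log-concave. The claim follows.

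Fix a compact interval $J'\subset U$ with $\mu$ in its interior. By the claim and concavity, $v_1,\dots,v_m$ and $a_1,\dots,a_{m-1}$ are bounded on $J'$, uniformly over regular $g$ in a small Hellinger ball about $f$. Formula (3.7), with $\alpha=1$ and $k=m$, gives

$$g^{(j)}=gQ_j\quad(j<s),\qquad g^{(s)}=gQ_s-\kappa\,ga_1\cdots a_m,$$

where $\kappa$ depends only on $r$. So on $J'$ the derivatives of $d=g-f$ of order less than $s$ are bounded, and $d^{(s)}$ is bounded on one side.

A one-sided bound on $d^{(s)}$ over $[x-t,x+t]\subset J'$ implies

$$|d^{(j)}(x)|\lesssim t^{-j-1/2}\|d\|_{L^2(J')}+t^{s-j}\qquad(j<s).\tag{7.1}$$

To see this, rescale to $[-1,1]$ and suppose that $d^{(s)}\ge-M$. Integrating $d^{(s)}+M$ by parts against a smooth bump gives $\int_{-1/2}^{1/2}|d^{(s)}|\lesssim\|d\|_2+M$. Taylor's formula and the equivalence of norms on polynomials then bound $|d^{(j)}(0)|$ by a multiple of the same quantity.

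Now $\|d\|_{L^2(J')}\lesssim h(g,f)$. Taking $t=h(g,f)^{2/(2s+1)}$ in (7.1) proves the lemma for regular $g$, on a smaller interval $J$. For general $g$, use Lemma 1, the bounds on derivatives up to order $s-1$, and the Arzelà–Ascoli theorem. □

**Corollary 1.** *Under the assumptions of this section, with probability tending to one, $\hat f_n$ is $C^{2r-4}$ with $\hat f_n''<0$ on a fixed neighborhood of $\mu$, and has its unique mode $\hat\mu_n$ there. Moreover,*

$$\hat\mu_n-\mu=O_p\big(n^{-2s(s-1)/(2s+1)^2}\big),\qquad s=2r-2.$$

*Proof.* Theorem 4.1 gives $h(\hat f_n,f)=O_p(n^{-s/(2s+1)})$. By Lemma 9 with $j=2$, we have $\hat f_n''\le-c<0$ near $\mu$ with probability tending to one. The case $j=1$ bounds $|\hat f_n'(\mu)|$ at the stated rate. So $\hat f_n'$ vanishes within $|\hat f_n'(\mu)|/c$ of $\mu$, and by log-concavity this zero is the unique mode. □

For $r=3$ the bound is $n^{-8/27}$, against $n^{-1/5}$ for the log-concave estimator [1], and the exponent tends to $1/2$ as $r$ grows. Unlike the rates in (1.2), it is not claimed to be optimal.

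**Acknowledgments.** The reduction to standardized densities follows [13]. The exponent $2r-2$ was suggested by the automatic smoothness of Loewner's matrix monotone functions [5]. The admissible monomials in Lemma 3 are modelled on the expansion of moments in lattice paths [8].
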